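# Minimax-Optimal Online Reinforcement Learning Needs the Markov Property Only Along the Optimal Policy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Chen, Lee and Du proved that an episodic Markov decision process with $S$ states, $A$ actions and horizon $H$ can be learned with regret $O\big(\sqrt{SAH^3K\log^5(SAHK/\delta)}\big)$, for every number $K$ of episodes and with probability $1-\delta$. We weaken the hypothesis of this theorem and sharpen its conclusion.

We require stationary Markov behavior only at the state-action-step triples used by the benchmark policy. At all other triples, an adaptive adversary may choose the rewards and transitions, with no corruption budget. The learner is not told which triples are which. Our regret bound is
$$
O\Big(\sqrt{SAH^3K\log(e/\delta)}+SAH^2\log^{2+o(1)}(SAH)\Big).
$$
The first term is minimax-optimal up to a universal constant, even for ordinary MDPs. When $\log(1/\delta)\gtrsim\log(SAH)\log H$, the second term can be dropped for every $K\ge1$. The proof bounds the errors along the learner's trajectories by deterministic inequalities, so the value estimates never have to be decoupled from the data.

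## 1 Introduction

In online reinforcement learning (RL), an agent interacts with an unknown environment for $K$ episodes and tries to earn nearly as much as the best policy. The basic model is a time-inhomogeneous Markov decision process (MDP) with $S$ states, $A$ actions and horizon $H$. Its minimax regret is now known up to logarithms at every sample size. This paper asks how much of the Markov assumption that rate requires, and which of the logarithms are necessary.

### 1.1 Limitations of prior art

**Minimax lower bound.** Under mild conditions on $S,A,H$, every algorithm has expected regret $\Omega(\min\{\sqrt{SAH^3K},HK\})$ on some MDP (Jin et al., 2018; Domingues et al., 2021).

**Prior upper bounds.** Azar et al. (2017) matched this rate up to logarithms for large $K$. Theorem 1 of Zhang et al. (2023) did so for all $K$, with the high-probability bound
$$
O\Big(\min\Big\{\sqrt{SAH^3K\log^5(SAHK/\delta)},\ HK\Big\}\Big). \tag{1}
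$$
Zamir et al. (2026) then removed the logarithms from the leading term of the expected regret. Their bound is $O(\sqrt{SAH^3K}+S^2AH^3\log^2K)$, so the leading term dominates only after a burn-in of about $S^3AH^3$ episodes.

**Reliance on the Markov assumption.** These analyses need independent samples at every triple, including triples that no good policy uses. Corruption-robust methods relax this, but their bounds grow with the amount of corruption (Lykouris et al., 2021; Wei et al., 2022). Lim et al. (2013) allow an unknown set of permanently adversarial state-action pairs, with a regret bound that is linear in $S$.

### 1.2 Overview of the main contributions

Call a triple $(s,a,h)$ *regular* if its reward and next state follow a fixed law, whatever the past. Let $\mathcal G$ be an unknown set of regular triples, and let the environment be arbitrary elsewhere. The benchmark is the best policy when rewards are counted only until the first triple outside $\mathcal G$. We write $\mathsf{Regret}_{\mathcal G}(K)$ for the learner's shortfall against it (see Section 2).

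In particular, suppose an adversary takes over every triple of an MDP that some fixed optimal policy does not use. The benchmark is then still the optimal value of that MDP.

For $\iota\ge1$, define
$$
\mathcal L=\log(eSAH)\log(eH),\qquad \mathcal L_\iota=\mathcal L\log^3(e+\mathcal L/\iota),
$$
$$
\mathcal R(\iota)=\min\Big\{\sqrt{SAH^3K\iota}+SAH^2\mathcal L_\iota,\ HK\Big\}.
$$

**Theorem 1.** *Let $K\ge1$ and $0<\delta<1$. The algorithm of Section 3, run with $\iota=\log(e/\delta)$, satisfies*
$$
\mathsf{Regret}_{\mathcal G}(K)\lesssim\mathcal R(\iota)
$$
*with probability at least $1-\delta$. Run with $\iota=1$, it satisfies $\mathbb E[\mathsf{Regret}_{\mathcal G}(K)]\lesssim\mathcal R(1)$.*

The setting of Zhang et al. (2023) is the case where every triple is regular.

**Corollary 2.** *In an MDP, both conclusions hold for the usual regret. If moreover $\log(e/\delta)\ge\mathcal L$, then for every $K\ge1$, with probability at least $1-\delta$,*
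$$
\mathsf{Regret}(K)\lesssim\min\Big\{\sqrt{SAH^3K\log(e/\delta)},\ HK\Big\}. \tag{2}
$$

Theorem 5 below gives a lower bound matching (2) up to a universal constant, whenever $H\gtrsim\log_AS$. For general $\delta$, the bound (2) holds once $K\ge SAH\mathcal L_\iota^2/\iota$. For all parameters, Theorem 1 replaces the factor $\log^5(SAHK/\delta)$ in (1) by $\iota+\mathcal L_\iota$, which does not depend on $K$.

| Work | Regret bound | Guarantee | Triples that must be regular |
|---|---|---|---|
| Zhang et al. (2023) | $\sqrt{SAH^3K\log^5(SAHK/\delta)}$ | high probability | all |
| Zamir et al. (2026) | $\sqrt{SAH^3K}+S^2AH^3\log^2K$ | expectation | all |
| **Theorem 1** | $\sqrt{SAH^3K\iota}+SAH^2\mathcal L_\iota$ | both | those of the benchmark policy |

### 1.3 Related works

**Partly adversarial environments.** The closest model is that of Lim et al. (2013). They confine the adversary to known uncertainty sets, and their benchmark may use adversarial pairs at their worst-case value. Our adversary is unconstrained, and our benchmark earns nothing once it leaves $\mathcal G$.

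**Sources of the techniques.** Several ingredients come from earlier work.

- Reference value functions were used for variance reduction by Sidford et al. (2018) and Zhang et al. (2020). Subtracting one is reward shaping (Ng et al., 1999).
- Allowing optimism to fail occasionally underlies MOSS (Audibert and Bubeck, 2009). Zamir et al. (2026) control such failures in MDPs through occupancy-weighted sums, as we do.
- Our update (7) adds a mean-zero temporal-difference term. Li and Tsuchiya (2026) use a term of this kind for MDPs with adversarial losses and fixed transitions.
- Polynomial potentials are standard in online learning (Cesa-Bianchi and Lugosi, 2006). Paying for martingale fluctuations with an accumulated surplus follows the spirit of Lee et al. (2020).

### 1.4 Notation

We write $x=(s,a,h)$ for a triple, $N=SAH$, and $t^\pm=\max\{\pm t,0\}$. For a random variable $X$, let $\|X\|_\iota=(\mathbb E|X|^\iota)^{1/\iota}$. The symbol $\lesssim$ hides universal constants only. Operations on vectors are entrywise.

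## 2 Problem formulation

**Environment.** Each episode starts from a fresh draw $s_1\sim\mu$. At step $h$ the learner picks $a_h$, then observes a reward $r_h$ and a state $s_{h+1}$.

There is a fixed set $\mathcal G$ of triples with the following property. At $x\in\mathcal G$, conditionally on the entire past, the reward and next state are independent draws from fixed laws $R_x$ and $P_x$. We denote the mean reward by $r_x$. Outside $\mathcal G$, the reward and next state may depend on the past in any way. The learner does not know $\mathcal G$, $\mu$, $P$ or $R$.

We use the same reward condition as Zhang et al. (2023).

**Assumption 1.** Whatever the learner does, the rewards of each episode are nonnegative and sum to at most $H$.

**Benchmark.** Consider the MDP that follows $(R_x,P_x)$ on $\mathcal G$ and stops, with no further reward, when a triple outside $\mathcal G$ is chosen. Let $V^\star$ be its optimal value function, $\pi^\star$ a deterministic optimal policy, and $v^\star=\langle\mu,V_1^\star\rangle$. For $x\in\mathcal G$, let $d_x$ be the probability that $\pi^\star$ uses $x$ before stopping. Thus $d_x\le1$ and $\sum_xd_x\le H$.

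**Performance metrics.** Define
$$
\mathsf{Regret}_{\mathcal G}(K)=Kv^\star-\sum_{k=1}^K\sum_{h=1}^Hr_h^k .
$$
In an MDP, the usual regret is $\mathsf{Regret}(K)=\sum_k\big(V_1^\star(s_1^k)-V_1^{\pi^k}(s_1^k)\big)$, where $\pi^k$ is the policy of episode $k$.

## 3 The algorithm: planning with tolls and accounts

The algorithm works in phases. Each phase has a *reference* $U$, which is an approximate upper bound on $V^\star$. A *toll* estimates how much a triple loses relative to $U$. An *account* forecasts the losses still to come after that triple. The learner acts greedily on these two quantities, and the planned values are averaged to give the next reference.

**Parameters.** From here until the end of Section 5, and in Appendix B, all rewards and values are divided by $130H$. An episode then earns at most $\rho=1/130$. Set
$$
\epsilon=\sqrt{N\iota/K},\qquad \ell=\log(1/\epsilon),\qquad \Lambda=\log(NH/\epsilon),\qquad \bar\iota=3\iota\ell .
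$$
If $\epsilon>1/48$, every algorithm satisfies Theorem 1, so assume $\epsilon\le1/48$. Let
$$
t_i=\lfloor0.9^iK\rfloor,\qquad K_i=t_i-t_{i+1},\qquad \beta_i=0.9^{-i/2}\epsilon,\qquad \iota_i=(i+1)\iota .
$$
Let $I$ be the largest integer with $\beta_I\le1/48$. Since $0.9^IK=N\iota/\beta_I^2$, we have
$$
t_I\lesssim N\iota\le\epsilon K,\qquad I+1\le19\ell,\qquad 7K_{i-1}\le8K_i\quad(1\le i\le I). \tag{3}
$$

**Main procedure.** Play arbitrarily in the first $t_{I+1}$ episodes. Set $U_h\equiv1$ for $h\le H$ and $U_{H+1}\equiv0$. A state $s$ is *saturated* at step $h$ if $U_h(s)=1$.

Then run phases $i=I,I-1,\dots,0$, where phase $i$ has $K_i$ episodes. At the start of a phase, every triple is declared *open* and receives a new account and two new toll meters, called *early* and *late*. Its toll $\tau(x)$ is the larger of the two meter readings. Each episode proceeds as follows.

1. **Plan.** Set $D_{H+1}\equiv0$. For $h=H,\dots,1$, define a vector $f$ on the $S$ states and one extra outcome $\top$ by $f(s')=D_{h+1}(s')$ and $f(\top)=2$. Give $f$ to the account of each open triple $x$ at step $h$, and receive a forecast $W(x)$. Set
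$$
D_h(s)=\max\Big\{-U_h(s),\ \max_{a:\,(s,a,h)\text{ open}}\big[W(s,a,h)-\tau(s,a,h)\big]\Big\}. \tag{4}
$$
Let $\pi_h(s)$ attain the inner maximum. It is arbitrary if no action is open.

2. **Act.** Execute $\pi$. Step $h$ is *active* if $D_h(s_h)>-U_h(s_h)$ and all earlier steps were active with outcomes other than $\top$.

3. **Update at each active step.** Let
$$
y_h=U_h(s_h)-U_{h+1}(s_{h+1})-r_h\mathbb 1\{U_h(s_h)<1\}\in[-2,1]. \tag{5}
$$
Give $y_h$ to the visited triple's late meter if one of $s_1,\dots,s_h$ is saturated, and to its early meter otherwise. Using a fresh coin, let the *outcome* $o_h$ be $\top$ with probability $r_h\mathbb 1\{U_h(s_h)=1\}$, and $s_{h+1}$ otherwise. Give $o_h$ to the triple's account.

At the end of the phase, replace $U$ by $\min\{1,U+\bar D\}$, where $\bar D$ is the average of $D$ over the phase. By (4), $U$ stays in $[0,1]$. The outcome $\top$ credits rewards earned at saturated states, where the reference cannot be raised to account for them.

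**Toll meters.** In phase $i$, write $\beta=\beta_i$. Let $m_*$ be the integer with $16\le2^{m_*}\beta<32$, and put
$$
\lambda_m=2^m\beta/64,\qquad B_m=8(\Lambda+\bar\iota)+(m+1)\iota_i/\lambda_m .
$$
A meter passes through stages $m=0,\dots,m_*$. The sums below run over the observations of the current stage.

- In stage $0$ it reads $0$. The stage ends when $\sum(y-2\beta y^2)\ge B_0$. If this takes $t$ observations, set $\sigma=(B_0+\sum y^2)/t$.
- In stage $m\ge1$ it reads $\tau_m=2^m\beta\sigma/12$. The stage ends when $\sum(y-3\tau_m)\ge B_m$.

If stage $m_*$ ends, the triple is closed for the rest of the phase.

**Accounts.** An account runs through epochs with bases $b=b_0,2b_0,4b_0,\dots$, where $b_0=\epsilon^2K_i/H$. It holds a positive vector $\theta$ indexed by the $S+1$ outcomes. An epoch starts with $\theta\equiv b$ and uses
$$
n=16\Lambda+32\bar\iota\min\Big\{1,\frac b{\epsilon^2K_i}\Big\},\qquad G(\theta)=\sum_o\theta(o)^{-n},\qquad \Phi(\theta)=G(\theta)^{-1/n}.
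$$

- *Forecast, in every episode.* Given $f$, return the unique number $W$ such that
$$
\theta+W-f>0\qquad\text{and}\qquad G(\theta+W-f)=G(\theta). \tag{6}
$$
Then replace $\theta$ by $\theta+W-f$.

- *Correction, on receiving an outcome $o$.* Let $p$ be the probability vector proportional to $\theta^{-n-1}$. Set
$$
g=\frac1{144}\Big(f+\frac{f^2+2\langle p,f\rangle f}{16}\Big),\qquad \xi=g-g(o),\qquad \theta\leftarrow\theta+\frac{\langle p,\theta\rangle}{n}(\xi-\xi^2). \tag{7}
$$
If now $\Phi(\theta)\ge8b$, the epoch ends.

If an epoch with $b\ge K_i$ ends, the triple is closed for the rest of the phase.

Appendix B.2 shows that these steps are well defined and that $\min f\le W\le\max f$. Hence $D$, $f$ and $W$ lie in $[-1,2]$. An episode requires at most $N$ solutions of the monotone scalar equation (6), which we treat as exact, and $O(S^2AH)$ further operations.

## 4 Key technical ideas

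### 4.1 Barriers in the existing analysis

A model-based analysis must bound the sum of $\langle\widehat P_x-P_x,V^k\rangle$ over the learner's visits, where the value estimate $V^k$ depends on the data. Zhang et al. (2023) do this by a union bound over update schedules, which they call profiles. That argument costs several logarithms. It also needs independent samples at all triples, because $V^k$ depends on all the data from later steps.

### 4.2 Our approach

Each component of our algorithm has two guarantees. The first holds for every sequence of observations and limits over-optimism at the learner's visits. The second holds at regular triples and limits pessimism. We need the second only under the weights $d_x$, and only on average over a phase.

Fix a phase $i$ and condition on the past before it. For $x\in\mathcal G$, let $c_x$ and $q_x$ be the mean and second moment of (5) at $x$, and put $\bar\sigma_x=q_x+c_x^+$. For a large universal constant $C$, let
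$$
\Gamma_i=C\big(\iota_i/\beta_i+\Lambda\log(H/\epsilon)+\bar\iota\ell\big).
$$

**Lemma 3 (tolls).**

*(a) For every meter and every sequence of observations,*
$$
\sum y\le3\sum\tau+2\beta_i\sum y^2+\Gamma_i ,
$$
*where $\tau$ is the reading just before $y$ is received.*

*(b) There are random variables $Z_x\ge0$, $x\in\mathcal G$, with $\|Z_x\|_\iota\le2\beta_ie^{-i}\bar\sigma_x$, such that the following holds with probability at least $1-e^{-\bar\iota}$. No meter closes a triple of $\mathcal G$, and $\tau(x)\le c_x^++Z_x$ throughout the phase for all $x\in\mathcal G$.*

Let $F(v)=v+v^2/8$, and let $\bar P_x$ be the law of the outcome at $x\in\mathcal G$.

**Lemma 4 (accounts).**

*(a) For every account and all sequences of inputs and outcomes,*
$$
\sum_{\text{corrections}}\big[F(W)-F(f(o))\big]\le\Gamma_i .
$$

*(b) The following holds with probability at least $1-e^{-\bar\iota}$. No account closes a triple of $\mathcal G$, and there are $\zeta_x\ge0$ with $\sum_xd_x\zeta_x\le3\epsilon^2$ such that*
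$$
\sum_{\text{forecasts}}\big(\langle\bar P_x,f\rangle-W\big)\le K_i\zeta_x\qquad\text{for all }x\in\mathcal G.
$$

The sum in Lemma 4(b) includes the episodes in which $x$ is not visited. To see why it can be controlled, note that a forecast changes $\langle\bar P_x,\theta\rangle$ by exactly $W-\langle\bar P_x,f\rangle$. A correction does not increase $\langle\bar P_x,\theta\rangle$ in expectation, whatever $\bar P_x$ is. Keeping $\theta$ positive therefore keeps the forecasts optimistic on average. Both lemmas are proved in Appendix B.

## 5 Proof of Theorem 1

We prove the moment bound
$$
\big\|\mathsf{Regret}_{\mathcal G}(K)^+\big\|_\iota\lesssim\epsilon K+N\mathcal L_\iota . \tag{8}
$$
Multiplying by $130H$ restores the original units. The high-probability claim then follows from Markov's inequality, $\mathbb P(X>e\|X\|_\iota)\le e^{-\iota}$, and the expectation claim is the case $\iota=1$. The bound $HK$ always holds.

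**Step 1: the good event and two path identities.** Let $\mathcal E$ be the event that, in every phase, the conclusions of Lemmas 3(b) and 4(b) hold and the number $n_\top$ of outcomes $\top$ satisfies
$$
n_\top\le2\sum_{\text{active steps}}r_h\mathbb 1\{U_h(s_h)=1\}+\bar\iota . \tag{9}
$$
By (3) and Fact 6 in Appendix A, $\mathbb P(\mathcal E^c)\le57\ell\,\epsilon^{3\iota}\le\epsilon^\iota$. So $\mathcal E^c$ contributes at most $\epsilon K$ to the norm in (8).

Along any trajectory, abbreviate $U_h=U_h(s_h)$ and $r'_h=r_h\mathbb 1\{U_h<1\}$. For $h_0\le T\le H+1$,
$$
\sum_{h_0\le h<T}y_h=U_{h_0}-U_T-\sum_{h_0\le h<T}r'_h . \tag{10}
$$
Also,
$$
\sum_{h<T}(U_h-U_{h+1})^2=U_T^2-U_1^2+2\sum_{h<T}U_h(y_h+r'_h).
$$
Since $y_h^2\le2(U_h-U_{h+1})^2+2r_h^2$ and $\sum_hr_h\le\rho$, this gives
$$
\sum_{h<T}y_h^2\le3+4\sum_{h<T}U_hy_h . \tag{11}
$$

**Step 2: the references are nearly optimistic.** Define the *deficit* of a reference as $\mathcal D=\sum_{x\in\mathcal G}d_xc_x^-$. If $s$ is saturated, then $c_x=1-\langle P_x,U_{h+1}\rangle\ge0$. In particular, the first reference has deficit zero. We claim that
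$$
\langle\mu,U_1\rangle\ge v^\star-\min\{\mathcal D,1\}. \tag{12}
$$
Let $x=(s,\pi_h^\star(s),h)$. If $s$ is saturated, then $U_h(s)=1\ge V_h^\star(s)$. If $x\notin\mathcal G$, then $U_h(s)\ge0=V_h^\star(s)$. Otherwise $U_h(s)\ge r_x+\langle P_x,U_{h+1}\rangle-c_x^-$. Backward induction gives $\langle\mu,U_1\rangle\ge v^\star-\mathcal D$. Since $U\ge0$ and $v^\star\le1$, (12) follows.

Next, take expectations in (10) and (11) along the stopped trajectory of $\pi^\star$. We obtain $\sum_xd_xc_x^+\le1+\mathcal D$ and $\sum_xd_xq_x\le3+4\sum_xd_xc_x^+$. Hence
$$
\sum_xd_x\bar\sigma_x\le8+5\mathcal D. \tag{13}
$$

Now let $\bar V=U+\bar D$, and let $U'=\min\{1,\bar V\}$ be the next reference, with means $c'_x$. Fix $x=(s,a,h)\in\mathcal G$. On $\mathcal E$, this triple stays open. Averaging (4) over the phase and applying Lemmas 3(b) and 4(b) gives
$$
\bar V_h(s)\ge U_h(s)-c_x+\langle\bar P_x,\bar f\rangle-(c_x^-+Z_x+\zeta_x), \tag{14}
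$$
where $\bar f=\bar D_{h+1}$ on states and $\bar f(\top)=2$. We check that the first three terms on the right sum to at least $r_x+\langle P_x,U'_{h+1}\rangle$.

- If $s$ is not saturated, they sum to $r_x+\langle P_x,\bar V_{h+1}\rangle$.
- If $s$ is saturated, they sum to $\langle P_x,U_{h+1}\rangle+z+r_x(2-z)$, where $z=\langle P_x,\bar D_{h+1}\rangle$. For $z\le1$, this is at least $r_x+\langle P_x,\bar V_{h+1}\rangle$. For $z>1$, it is at least $r_x+1$.

If $U'_h(s)<1$, then $U'_h(s)=\bar V_h(s)$ and (14) applies. If $U'_h(s)=1$, then $c'_x\ge0$. In both cases $(c'_x)^-\le c_x^-+Z_x+\zeta_x$.

Let $\mathcal D_i$ and $u_i$ be the deficit and the value $\langle\mu,U_1\rangle$ of the reference used in phase $i$. The index $-1$ refers to the final reference. We have shown that, on $\mathcal E$,
$$
\mathcal D_{i-1}\le\mathcal D_i+\sum_xd_xZ_x^{(i)}+3\epsilon^2 . \tag{15}
$$
Define
$$
\Delta=\sum_{i=0}^I\Big(\mathbb 1\{\mathcal D_i\le1\}\sum_xd_xZ^{(i)}_x+3\epsilon^2\Big).
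$$
Summing (15) up to the first time the deficit exceeds $1$ shows that $\min\{\mathcal D_i,1\}\le\Delta$ for all $i$. By (12),
$$
e_i:=u_i-v^\star+\Delta\ge0\qquad\text{on }\mathcal E,\quad -1\le i\le I. \tag{16}
$$
Minkowski's inequality, applied conditionally in each phase with Lemma 3(b) and (13), yields
$$
\|\Delta\|_\iota\le\sum_{i=0}^I\big(26\beta_ie^{-i}+3\epsilon^2\big)\lesssim\epsilon . \tag{17}
$$

**Step 3: the learner earns the reference value, or the reference falls.** This step does not use regularity. Fix a phase $i$. Let the active steps of episode $k$ be $h<T_k$, and define
$$
\Pi=\sum_{\text{active}}\tau,\qquad Y=\sum_{\text{active}}y^2,\qquad L=\Pi+\sum_kU_{T_k}(s^k_{T_k}),\qquad E_i=12\beta_iK_i+3N\Gamma_i .
$$

Give each of the $2N$ meters a weight $w\in[0,1]$. The right side of Lemma 3(a) is nonnegative, so
$$
\sum_{\text{active}}wy\le3\Pi+2\beta_iY+2N\Gamma_i .
$$
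Taking $w=U_h(s)$ and using (11) gives $Y\le6K_i+24\Pi+16N\Gamma_i$. Since $\beta_i\le1/48$, it follows that for all weights,
$$
\sum_{\text{active}}wy\le4\Pi+E_i. \tag{18}
$$

Let $R_i$ be the total reward of the phase. With $w\equiv1$, (10) and (18) give
$$
\sum_kU_1(s_1^k)-R_i\le4L+E_i. \tag{19}
$$

Let $n_{\rm sat}$ count the episodes with an active step at a saturated state. Apply (10) from the first such step, and apply (18) with weight $1$ on late meters and $0$ on early ones. This gives $(1-\rho)n_{\rm sat}\le4L+E_i$. By (9), on $\mathcal E$,
$$
4n_\top\le8\rho\,n_{\rm sat}+4\bar\iota\le L/4+E_i/16+4\bar\iota . \tag{20}
$$

At an active step, $W=D_h(s_h)+\tau$. Since $F'\ge3/4$ on $[-1,2]$, we have $F(W)\ge F(D_h(s_h))+\frac34\tau$. The sum of $F(W)-F(f(o))$ over an episode is therefore at least
$$
F(D_1(s_1))+\tfrac34\sum_{h<T_k}\tau-F(v_k).
$$
Here $v_k=2$ if the episode has an outcome $\top$, and $v_k=-U_{T_k}(s_{T_k})$ otherwise. We have $F(v)\ge v$, and for $u\in[0,1]$ we have $F(-u)\le-\frac34u$ and $F(2)\le4-\frac34u$. Summing over episodes and applying Lemma 4(a) and (20),
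$$
\sum_kD_1^k(s_1^k)\le-\tfrac34L+4n_\top+N\Gamma_i\le-\tfrac12L+E_i ,
$$
where the last step uses $\Gamma_i\ge4\bar\iota$. Adding eight times this inequality to (19) eliminates $L$:
$$
\sum_k(8D_1^k+U_1)(s_1^k)\le R_i+9E_i. \tag{21}
$$

**Step 4: combining the bounds.** Put $\phi^k=8D_1^k+U_1$, and let
$$
\mathcal M=\sum_k\big(\langle\mu,\phi^k\rangle-\phi^k(s_1^k)\big),
$$
summed over all phases. This is a martingale with bounded increments, so $\|\mathcal M\|_\iota\lesssim\sqrt{K\iota}\le\epsilon K$.

Since $U'\le U+\bar D$, the sum of $\langle\mu,\phi^k\rangle$ over phase $i$ is at least $K_i(8u_{i-1}-7u_i)$. On $\mathcal E$, (21) therefore gives
$$
\sum_{i=0}^I(K_iv^\star-R_i)\le\sum_{i=0}^IK_i(7e_i-8e_{i-1})+K\Delta+\mathcal M+9\sum_{i=0}^IE_i .
$$
By (3) and (16), the first sum on the right is at most $7K_Ie_I\le7K_I(1+\Delta)$. The initial episodes cost at most $t_{I+1}$. With (3) and (17), we conclude that
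$$
\big\|\mathsf{Regret}_{\mathcal G}(K)^+\big\|_\iota\lesssim\epsilon K+\sum_iE_i .
$$

Both $\beta_iK_i$ and $N\iota_i/\beta_i$ are $O\big((i+1)0.9^{i/2}\epsilon K\big)$. Hence
$$
\sum_iE_i\lesssim\epsilon K+N\iota\ell^3+N\ell\Lambda\log(H/\epsilon)\lesssim\epsilon K+N\mathcal L\ell^3 .
$$
If $1/\epsilon\le(e+\mathcal L/\iota)^2$, then $\mathcal L\ell^3\le8\mathcal L_\iota$. Otherwise $\mathcal L\le\iota\epsilon^{-1/2}$, so $N\mathcal L\ell^3\lesssim N\iota/\epsilon=\epsilon K$. This proves (8). ∎

## 6 Consequences for ordinary MDPs

### 6.1 Regret and sample complexity

*Proof of Corollary 2.* When $\mathcal G$ contains every triple, the two regrets differ by a martingale with increments at most $2H$ in absolute value. Its $\|\cdot\|_\iota$ norm is $O(H\sqrt{K\iota})$, so the moment bound carries over. If $\iota\ge\mathcal L$, then $\mathcal L_\iota\lesssim\iota$. The bound (2) follows from $\min\{SAH^2\iota,HK\}\le\sqrt{SAH^3K\iota}$. ∎

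Consequently, with probability $1-\delta$, the uniform mixture of the executed policies is $\varepsilon$-optimal after
$$
O\Big(\frac{SAH^3\log(e/\delta)}{\varepsilon^2}+\frac{SAH^2\mathcal L_\iota}{\varepsilon}\Big)
$$
episodes. The first term dominates for all $\varepsilon\le H\iota/\mathcal L_\iota$. Zamir et al. (2026) obtain this order for $\varepsilon\le1/(S\log^2(eSAH))$ and $\delta\ge e^{-SAH}$.

### 6.2 Optimality in the confidence level

The following bound is a routine adaptation of the construction of Domingues et al. (2021). We prove it in Appendix C for completeness.

**Theorem 5.** *Let $S\ge4$, $A\ge2$, $H\ge4(\lceil\log_AS\rceil+2)$, $K\ge1$ and $\delta\le1/16$. Consider any possibly randomized algorithm that executes a deterministic policy in each episode. There is an MDP with rewards in $[0,1]$ on which, with probability greater than $\delta$,*
$$
\mathsf{Regret}(K)\gtrsim\min\Big\{\sqrt{SAH^3K\log(1/\delta)},\ HK\Big\}.
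$$

## 7 Discussion

The minimax rate of tabular online RL remains attainable when an adversary controls everything that the benchmark policy does not use. At high confidence, our bound is optimal up to a universal constant at every sample size.

Two questions remain open. First, for constant $\delta$ and $SAH\lesssim K\lesssim SAH\mathcal L_1^2$, the upper and lower bounds still differ by a factor of up to $\sqrt{\mathcal L_1}$. We do not know whether this factor is necessary. Second, our optimism holds only on average over a phase. The proof therefore does not cover adversarial initial states, or a benchmark that passes through adversarial triples as in Lim et al. (2013).

## Appendix A Preliminary facts

We use Ville's inequality in the following form. If $X_1,X_2,\dots$ are adapted and $\mathbb E[e^{X_t}\mid\text{past}]\le1$, then
$$
\mathbb P\big(\exists t:\ X_1+\dots+X_t\ge z\big)\le e^{-z}.
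$$
On $[0,1]$ we have $e^X\le1+2X$ and $e^{-X}\le1-X/2$. These give the next fact.

**Fact 6.** *Let $X_t\in[0,1]$ have conditional means $\bar X_t$. Each of the inequalities $\sum X_t\le2\sum\bar X_t+z$ and $\sum\bar X_t\le2\sum X_t+2z$ holds for all partial sums with probability at least $1-e^{-z}$.*

We also use $e^t\le1+t+t^2$ for $|t|\le1$, and $e^{t-t^2}\le1+t$ for $|t|\le1/2$. By Azuma's inequality, a martingale with $K$ increments bounded by $1$ has $\|\cdot\|_\iota$ norm $O(\sqrt{K\iota})$.

## Appendix B Proofs of the key lemmas in Section 4

### B.1 Proof of Lemma 3

**Part (a).** One observation raises the statistic of a stage by at most $1$. So the statistic of stage $m$ never exceeds $B_m+1$. Sum over the stages. Since $m_*\lesssim\ell$,
$$
\sum_{m\le m_*}(B_m+1)\lesssim(\Lambda+\bar\iota)\ell+\iota_i/\beta .
$$

**Part (b).** Fix a meter of a triple in $\mathcal G$, drop the subscript $x$, and put $z=\Lambda+\bar\iota\le B_0/8$.

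*The scale $\sigma$ is accurate.* Apply Fact 6 to $y^2/4$, and Ville's inequality to $\pm(y-c)/2-q/4$. With probability at least $1-4e^{-z}$, for every $t$, the first $t$ observations satisfy
$$
tq\le2\sum y^2+8z,\qquad \sum y^2\le2tq+4z,\qquad \Big|\sum y-tc\Big|\le tq/2+2z .
$$
Suppose these hold and stage $0$ ends at time $t$. Then $B_0\le\sum y\le B_0+1+2\beta\sum y^2\le t\sigma+1$.

The first inequality gives $q\le2\sigma$. The third gives $tc\le2t\sigma+1+B_0/4\le\frac52t\sigma$, and also $\frac34B_0\le tc+tq/2$. The second gives $t\sigma\le\frac32B_0+2tq$. Thus
$$
q\le2\sigma,\qquad c\le\tfrac52\sigma,\qquad \sigma\le3\bar\sigma . \tag{22}
$$

*False increases are rare.* For $0\le m\le m_*$, let $\mathcal F_m$ be the event that stage $m$ ends, (22) holds, and $\tau_{m+1}>c$. Here $\tau_{m_*+1}=2\tau_{m_*}$. We claim that
$$
\mathbb P(\mathcal F_m)\le e^{-\lambda_mB_m}. \tag{23}
$$

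Take $m=0$. If $c\ge\beta q$, then (22) gives $\tau_1\le\beta\bar\sigma/2\le c$, so $\mathcal F_0$ is empty. If $c<\beta q$, then $|y-2\beta y^2|\le2|y|$ implies
$$
\mathbb Ee^{\lambda_0(y-2\beta y^2)}\le1+\lambda_0(c-2\beta q)+4\lambda_0^2q\le1 .
$$

For $m\ge1$, condition on the start of the stage, when $\sigma$ is already known. Suppose (22) holds and $c<2\tau_m$. Since $\lambda_m\le1/2$ and $2\lambda_m\sigma\le\tau_m$,
$$
\mathbb Ee^{\lambda_m(y-3\tau_m)}\le\exp(-\lambda_m\tau_m+2\lambda_m^2\sigma)\le1 .
$$
In both cases Ville's inequality gives (23).

*Conclusion.* Under (22), $\tau_{m_*+1}\ge16\sigma/6>c$. Closing the triple therefore requires $\mathcal F_{m_*}$, which has probability at most $e^{-z}$ because $\lambda_{m_*}\ge1/4$. Over all $2N$ meters, the excluded events have total probability at most $10Ne^{-z}\le e^{-\bar\iota}$.

Outside these events, the reading never exceeds $c^++Z$, where
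$$
Z=\frac{\beta\bar\sigma}2\sum_{m<m_*}2^m\mathbb 1_{\mathcal F_m}.
$$
Since $\lambda_mB_m\ge(m+1)(i+1)\iota$, the bound (23) gives
$$
\|Z\|_\iota\le\frac{\beta\bar\sigma}2\sum_{m\ge0}2^me^{-(m+1)(i+1)}\le\beta e^{-i}\bar\sigma .
$$
Let $Z_x$ be the sum of these variables over the two meters of $x$. ∎

### B.2 Proof of Lemma 4

**Basic properties.** On $w>\max(f-\theta)$, the map $w\mapsto G(\theta+w-f)$ decreases strictly from $\infty$ to $0$. Hence (6) has a unique solution, and monotonicity places it in $[\min f,\max f]$.

Let $\theta$ be the vector after the forecast. Convexity of $G$ and (6) give $\langle\nabla G(\theta),f-W\rangle\le0$. That is,
$$
W\le\bar m:=\langle p,f\rangle . \tag{24}
$$
Since $S+1\le2^n$, the power-mean inequality gives
$$
\langle p,\theta\rangle=\frac{\sum\theta^{-n}}{\sum\theta^{-n-1}}\le(S+1)^{1/n}\Phi(\theta)\le2\Phi(\theta)\le2\min\theta . \tag{25}
$$
Since $f\in[-1,2]$, we have $|\xi|\le|f-f(o)|/96\le1/32$.

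Write $u=\xi-\xi^2$ and $\alpha=\langle p,\theta\rangle/\theta$, so that $0<\alpha\le2$ by (25). The corrected vector is $\theta'=\theta(1+\alpha u/n)$. It is positive and at most $2\theta$.

**Part (a).** Taylor's theorem gives $(1+t/n)^{-n}\le1-t+t^2$ for $|t|\le1/4$ and $n\ge4$. Also $\alpha\theta^{-n}=G(\theta)p$. Therefore
$$
\frac{G(\theta')}{G(\theta)}\le1-\langle p,u\rangle+2\langle p,u^2\rangle\le1-\langle p,\xi\rangle+4\langle p,\xi^2\rangle .
$$
Let $\nu=\langle p,(f-f(o))^2\rangle$. Expanding (7) gives
$$
144\langle p,\xi\rangle=F(\bar m)-F(f(o))+\frac\nu{16},\qquad 144\cdot4\langle p,\xi^2\rangle\le\frac\nu{16}.
$$
Since $F$ is increasing on $[-1,2]$, (24) now yields
$$
F(W)-F(f(o))\le144\log\frac{G(\theta)}{G(\theta')}=144\,n\log\frac{\Phi(\theta')}{\Phi(\theta)} .
$$

Forecasts leave $\Phi$ unchanged. Within an epoch, $\Phi$ starts at $b/2$ or more and never exceeds $16b$. So an epoch contributes at most $144\,n\log32$. There are at most $\log_2(H/\epsilon^2)+2$ epochs, and their exponents sum to $O(\Lambda\log(H/\epsilon)+\bar\iota\ell)$. This proves (a).

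**Part (b).** Fix $x\in\mathcal G$ and an epoch. Throughout the epoch,
$$
\langle\bar P_x,\theta\rangle=b+\Sigma+M, \tag{26}
$$
where
$$
\Sigma=\sum_{\text{forecasts}}\big(W-\langle\bar P_x,f\rangle\big),\qquad M=\sum_{\text{corrections}}\frac{\langle p,\theta\rangle}n\langle\bar P_x,\xi-\xi^2\rangle .
$$

Before a correction, $\Phi(\theta)<8b$, so $\kappa=\langle p,\theta\rangle/(16b)\le1$ by (25). The vector $g$ is fixed before the outcome is drawn, so $\bar\xi=\langle\bar P_x,g\rangle-g(o)$ has conditional mean zero. The increment of $nM/(16b)$ is at most
$$
\kappa(\bar\xi-\bar\xi^2)\le\log(1+\kappa\bar\xi).
$$
Hence $e^{nM/(16b)}$ is a supermartingale.

Set $M=0$ before an epoch starts, and freeze it when the epoch ends. Consider the product of $1+e^{nM/(16b)-\Lambda}$ over all $x\in\mathcal G$ and all epochs. At most one factor changes at each step, so the product is a supermartingale. It has at most $NH/\epsilon=e^\Lambda$ factors, so its initial value is at most $e$. By Markov's inequality, with probability at least $1-e^{-\bar\iota}$, at the end of the phase
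$$
\sum_{x,\ \text{epochs}}\Big(\frac{nM}{16b}-\Lambda\Big)^+\le1+\bar\iota\le2\bar\iota . \tag{27}
$$

Assume (27), and let $X=(M-b)^+$. If $b\ge\epsilon^2K_i$, then $n/16=\Lambda+2\bar\iota$, so $X=0$. For smaller $b$ we have $16b/n\le\epsilon^2K_i/(2\bar\iota)$. Thus
$$
\sum_{x,\ \text{epochs}}X\le\epsilon^2K_i .
$$

By (26), a completed epoch has $\Sigma\ge6b-X$, and an unfinished one has $\Sigma\ge-2b-X$. Since always $\Sigma\le3K_i$, no epoch with $b\ge K_i$ is completed. So the account never closes $x$.

The term $6b$ of the last completed epoch covers the term $-4b$ of the next one. The total of $\Sigma$ over all epochs is therefore at least $-2b_0-\sum_{\text{epochs}}X$. Define $K_i\zeta_x=2b_0+\sum_{\text{epochs}}X$. Then
$$
\sum_xd_x\zeta_x\le2Hb_0/K_i+\epsilon^2=3\epsilon^2 .\qquad∎
$$

## Appendix C Minimax lower bound: proof of Theorem 5

Let $d=\lceil\log_AS\rceil$. Use a waiting state, two absorbing states called good and bad, and an $A$-ary tree on the other $S-3$ states, filled level by level. The tree has depth at most $d$ and at least $(S-3)/2$ leaves.

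Episodes start in the waiting state, where the learner may stay or move to the root. At an internal node, actions select children deterministically. At a leaf, every action leads to the good or the bad state with probability $1/2$ each. The only reward is $1$ in the good state at steps $h>H/2$. Call this the null MDP.

Call a triple a *candidate* if its state is a leaf and $d+2\le h\le H/2$. There are $N_0\ge\max\{N/32,4\}$ candidates. Each can be reached with certainty, and an episode uses at most one. Hence some candidate $x$ has a visit count $n_x$ with $\mathbb E_0n_x\le K/N_0$ under the null MDP. The event $\mathcal B=\{n_x<K/2\}$ then has $\mathbb P_0(\mathcal B)\ge1/2$.

Now raise the probability of the good state at $x$ to $1/2+\gamma$, where
$$
\gamma=\min\Big\{\frac14,\ \sqrt{\frac{N_0\log(1/\delta)}{32K}}\Big\},
$$
and call the resulting law $\mathbb P_x$. The chain rule for relative entropy gives
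$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\le4\gamma^2K/N_0\le\tfrac18\log(1/\delta).
$$
If $\mathbb P_x(\mathcal B)\le\delta$, data processing would give
$$
\mathrm{KL}(\mathbb P_0\|\mathbb P_x)\ge\tfrac12\log(1/\delta)-\log2\ge\tfrac14\log(1/\delta),
$$
a contradiction. So $\mathbb P_x(\mathcal B)>\delta$.

Every policy that avoids $x$ loses at least $\gamma H/2$. On $\mathcal B$, the regret is therefore at least $\gamma HK/4$, which has the claimed order. ∎
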